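\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hcR}{\widehat{\mathcal{R}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Maximizing Margins at the Optimal Rate with a Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an unregularized gradient method, based on a power of the complete hinge loss, whose margin is within $\bigO(\log^2 n/(\gamma t^3))$ of the $\ell_2$ max-margin $\gamma$ after $t$ passes over any $n$ linearly separable examples in the unit ball. Earlier rates were $\bigO(n/t)$ for the complete hinge loss and $\bigO(\log n/(\gamma t^2))$ for momentum methods. For $t^3\le n\le \ee^t$ we prove that no deterministic method improves on our rate by more than a constant factor. We also show that on every fixed separable data set, gradient descent converges in direction at the rate $\bigO(1/t)$ for the original complete hinge loss, and exponentially fast for its squared version if $\bigO(\log t)$ of the steps are long.
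\end{abstract}

\section{Introduction}
For examples $z_i=y_ix_i$, gradient descent on the \textit{complete hinge loss} of \citet{lizama} is the iteration
\begin{align}\label{eq:original}
u_{t+1}=u_t+\eta\sum_{i:\ \ip{u_t}{z_i}\le\beta_t}z_i,\qquad
\beta_{t+1}=\beta_t+\alpha\,\ones\Big[\min_i\ip{u_t}{z_i}\ge\beta_t\Big],\qquad \beta_0=0 .
\end{align}
It minimizes a hinge loss with threshold $\beta$ and raises the threshold whenever that loss vanishes. Lizama's main theorem assumes that the support vectors span $\R^d$ and that $\alpha>\gamma\eta$, where $\gamma$ is the maximum margin. It bounds the margin gap by $\bigO(n/t)$ and the error in direction by $\bigO(\sqrt{n/t})$, with constants that depend on the data. We drop both assumptions. With a modified loss and update, we improve these rates to
\[
\bigO\Big(\frac{\log^2 n}{\gamma t^3}\Big)\qquad\text{and}\qquad \bigO\Big(\frac{\log n}{\gamma t^{3/2}}\Big)
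\]
with absolute constants, and we show that both are optimal. Here $t$ counts passes over the data, each costing as much as one full-batch gradient. Between passes our method takes additional steps on an $n\times t$ cache.

Much faster rates have been found since the $\bigO(1/\log t)$ margin gap of \citet{soudry} for exponential losses. Normalized gradients give $\bigO(\log n/(\gamma t))$ \citep{jt}. Momentum gives a rate of nearly $1/t^2$ \citep{jst}, which \citet{whga} sharpened to $\bigO(\log n/(\gamma t^2))$. Counting passes as we do, \citet{kosa} reach margin gap $\epsilon$ in $\tilde\bigO(\epsilon^{-2/3})$ passes, where $\tilde\bigO$ hides polylogarithmic factors; see also \citet{kosb}. \citet{ks} show that a deterministic method can fail to separate the data in $t$ passes when $\gamma$ is of order $1/(t^{3/2}\sqrt{\log (nd)})$. Rates of order $1/t^3$ have recently been obtained for smooth minimization over the $\ell_1$ ball \citep{ouyang,loginov}, but they scale with the Euclidean smoothness constant, which for the dual of the margin problem can be as large as $n$.

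For $\epsilon<\gamma$ our method needs $\bigO((\log^2 n/(\gamma\epsilon))^{1/3})$ passes. At fixed $\gamma$, the exponent of $1/\epsilon$ thus falls to $1/3$, from $1/2$ for momentum and $2/3$ for \citet{kosa}. For finding a separator, our bounds meet at $\Theta((\log n/\gamma)^{2/3})$ in the range of Theorem~\ref{thm:lower}, closing the logarithmic gap between \citet{kosa} and \citet{ks}.

Exponential rates become possible when the constants may depend on the data. They are known for methods that iterate on the dual problem \citep[e.g.,][]{aprv}. For gradient steps on an unregularized loss, the best result we know is due to \citet{wmw}. They rescale the iterates to radii chosen using the solution, and they assume that the support vectors span the data and have positive dual coefficients. We obtain an exponential rate from step sizes alone, on every separable data set and with nothing to tune.

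In \textbf{section \ref{sec:worst}} we describe the method, outline the proof of the $1/t^3$ rate, and state the matching lower bound.

In \textbf{section \ref{sec:fixed}} we fix the data set. We find the sharp directional rate of iteration \eqref{eq:original} itself and give the exponential rate.

In \textbf{section \ref{sec:discussion}} we describe the limits of these results and some open questions.

\subsection{Notation and Definitions}
The data are $z_1,\dots,z_n\in\R^d$, with $n\ge3$ and $\norm{z_i}\le1$ in the $\ell_2$ norm. Repetitions are allowed. We write $Z$ for the $n\times d$ matrix with rows $z_i$, $\conv Z$ for the convex hull of the rows, $x_+=\max\{x,0\}$, and $\hat u=u/\norm u$.

\begin{definition}
The \textit{max-margin} is $\gamma=\max_{\norm u=1}\min_i\ip{u}{z_i}$. We always assume $\gamma>0$. The maximizer is denoted $\bar u$, and $\bar w=\gamma\bar u$. The \textit{margin gap} of $u\ne0$ is $\gap(u)=\gamma-\min_i\ip{\hat u}{z_i}$.
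\end{definition}

\begin{definition}
A \textit{pass} is one product $Z^\top p$ followed by one product $Zv$. The vectors $p\in\R^n$ and $v\in\R^d$ may depend on all products seen so far.
\end{definition}
Up to a factor of two, this is the two-sided oracle of \citet{ks}. A full-batch gradient uses one product of each kind.

\begin{definition}\label{def:loss}
Let $r=\lceil\ln n\rceil$, $K=12r$, $\Lambda=K+2$, and
\[
\ell(x)=\frac{K}{r+1}\Big(\frac{x_+}{K}\Big)^{r+1}.
\]
Let $U\subseteq\R^d$ be a subspace with orthogonal projector $P_U$. The \textit{complete power hinge risk} of $u\in U$ is
\begin{align}
\hcR_U(u,\beta)=\sum_{i=1}^n\ell\big(\beta-\ip{u}{z_i}-\norm{P_Uz_i}^2\big)-\beta-\frac1n\sum_{i=1}^n\norm{P_Uz_i}^2 .
\end{align}
We put $f_U(u)=\min_\beta\hcR_U(u,\beta)$. At the minimizing $\beta$ we define
\[
p_i=\ell'\big(\beta-\ip{u}{z_i}-\norm{P_Uz_i}^2\big),\qquad g_U(u)=Z^\top p,\qquad w_U(u)=P_U\,g_U(u).
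\]
\end{definition}
The minimizing $\beta$ is the unique solution of $\sum_ip_i=1$. Hence $g_U(u)\in\conv Z$, and $w_U(u)$ is the negative gradient of $f_U$ on $U$. As in the complete hinge loss, examples above the threshold contribute no gradient, and the term $-\beta$ drives the threshold upward. The terms $\norm{P_Uz_i}^2$ do not depend on $u$, and nothing penalizes $\norm u$. The exponent of order $\log n$ is borrowed from the polynomial potentials of online learning \citep{cl}.

\section{Parameter Convergence Rate (Worst Case)}\label{sec:worst}
This section bounds the margin gap in terms of $n$, $\gamma$ and $t$ only. We state the lemmas and explain how they fit together. Full proofs are in Appendix~\ref{app:A}.

\subsection{Properties of the Max-Margin Separator}
We begin with a standard description of $\bar w$.

\begin{lemma}\label{lem:hull}
The vector $\bar w$ is the unique $v\in\conv Z$ with $\ip{v}{z_i}\ge\norm v^2$ for all $i$. Moreover, for $u\neq0$,
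\[
\frac\gamma2\norm{\hat u-\bar u}^2=\gamma\big(1-\ip{\hat u}{\bar u}\big)\le\gap(u)\le\norm{\hat u-\bar u}.
\]
\end{lemma}

The next lemma says that if a point of $\conv Z$ has a short projection onto $U$, then the rest of it is correlated with $\bar w$. Write $\Delta_U=\dist(\bar w,U)$.

\begin{lemma}[Residuals Point to the Separator]\label{lem:residual}
If $g\in\conv Z$ and $w=P_Ug$, then
\[
\ip{g-w}{\bar w}\ge\tfrac12\big(\gamma^2+\Delta_U^2-\norm w^2\big).
\]
\end{lemma}

\subsection{Passing Into a Subspace}
Suppose we have stored $Ze$ for each vector $e$ in an orthonormal basis of $U$. Then we know the coordinates of every $P_Uz_i$, so gradient descent on $f_U$ needs no access to the data. Our method spends its passes only on enlarging $U$.

\begin{definition}[Subspace Hinge Descent]\label{def:alg}
Let $\eta=1/(500\Lambda)$, $\tau_t=\eta t^3$, $u_0=0$ and $U_1=\{0\}$. Round $t=1,2,\dots$ has three parts.
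\begin{enumerate}
\item Starting at $u_{t-1}$, take $t^3-(t-1)^3$ steps $u\leftarrow u+\eta\,w_{U_t}(u)$. Call the result $v_t$.
\item Compute $g_t=g_{U_t}(v_t)$. Write $g_t=w_t+\rho_te_t$, where $w_t\in U_t$, $\rho_t\ge0$, and $e_t$ is a unit vector orthogonal to $U_t$. If $\rho_t=0$, take $e_t=0$.
\item Set $u_t=v_t+\min\{1,\tau_t\rho_t\}\,e_t$ and $U_{t+1}=U_t+\spa\{e_t\}$. Compute and store $Ze_t$.
\end{enumerate}
\end{definition}
Each round uses one pass, and the method knows neither $\gamma$ nor the number of rounds. The steps in part 1 obey the following estimates.

\begin{lemma}[Steps Inside the Subspace]\label{lem:inside}
Let $u\in U$, $w=w_U(u)$, $0<\eta\le1$, $u^+=u+\eta w$ and $w^+=w_U(u^+)$. Then
\begin{enumerate}
\item $-\min_i\ip{u}{z_i}-\Lambda\le f_U(u)\le-\ip{u}{w}$;
\item $f_U(u^+)\le f_U(u)-\frac\eta2\big(\norm w^2+\norm{w^+}^2\big)$, and $\norm{w^+}\le\norm w$.
\end{enumerate}
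\end{lemma}

The step in part 3 is the source of the speedup. Along a direction of slope $\rho$, smoothness alone guarantees a decrease of order $\rho^2$. Along a direction that is new to the subspace, we get a decrease of $\rho$.

\begin{lemma}[New Directions Cost No Curvature]\label{lem:new}
Let $u\in U$ and $g_U(u)=w_U(u)+\rho e$, where $e$ is a unit vector orthogonal to $U$. Let $U'=U+\spa\{e\}$. Then for all $s\in[0,1]$,
\[
f_{U'}(u+se)\le f_U(u)-s\rho .
\]
\end{lemma}
When $e$ joins the subspace, the hinge of example $i$ shifts by $\ip{e}{z_i}^2$, and this cancels the second-order term of the step. The directions are orthonormal, so each hinge shifts by at most $\norm{z_i}^2\le1$ over the whole run. The cancellation is modeled on the second-order bounds of \citet{cms}. The idea of charging curvature to progress in learning a low-rank model of $Z$ appears, in a different form, in \citet{kosa}.

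\subsection{Main Result}
We track the potential
\[
\Phi_U(u,\tau)=\tau f_U(u)+\tfrac12\norm u^2+\tfrac12\tau^2\big(\gamma^2+\Delta_U^2\big).
\]

\begin{lemma}\label{lem:potential}
The iterates of Definition~\ref{def:alg} satisfy $\Phi_{U_{t+1}}(u_t,\tau_t)\le0$ for all $t\ge0$.
\end{lemma}

In outline, part 1 of a round can raise the potential only if the projected gradient $w_t$ is short. In that case Lemma~\ref{lem:residual} makes the product $\rho_t\ip{e_t}{\bar w}$ large. If $\rho_t$ is large, Lemma~\ref{lem:new} lowers the first term of $\Phi$. If $\ip{e_t}{\bar w}$ is large, the subspace moves closer to $\bar w$ and the last term drops. This second use of orthogonality goes back to \citet{ny}, and the treatment of part 1 is in the spirit of \citet{jt}.

\begin{theorem}[Parameter Convergence Rate]\label{thm:main}
Let $Z$ be any linearly separable data set, and recall that $\Lambda=12\lceil\ln n\rceil+2$. For every $t>10(\Lambda/\gamma)^{2/3}$, the iterate $u_t$ obtained after $t$ passes of subspace hinge descent separates the data and satisfies
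\begin{align}
\gamma-\min_i\ip{\hat u_t}{z_i}\le\frac{1000\,\Lambda^2}{\gamma\,t^3}.
\end{align}
Consequently,
\begin{align}
1-\ip{\hat u_t}{\bar u}\le\frac{1000\,\Lambda^2}{\gamma^2t^3},\qquad
\norm{\hat u_t-\bar u}\le\frac{45\,\Lambda}{\gamma\,t^{3/2}} .
\end{align}
\end{theorem}

\subsection{Optimality}
The three bounds of Theorem~\ref{thm:main}, and its threshold for separation, have the right dependence on $t$, $\gamma$ and $n$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $t\ge81$, $t^3\le n\le\ee^t$ and $d\ge3t+2$. Put $\sigma=\ln n/\sqrt{2048\,t^3}$ and let $\gamma\in[\sigma,1/2]$. Consider any deterministic algorithm that accesses the data through $t$ passes and outputs a unit vector $u$. There are $n$ examples in the unit ball of $\R^d$, with max-margin exactly $\gamma$, on which
\[
\gap(u)\ge\gamma\big(1-\ip{u}{\bar u}\big)\ge\frac{\ln^2n}{8192\,\gamma\,t^3},\qquad
\norm{u-\bar u}\ge\frac{\ln n}{64\,\gamma\,t^{3/2}} .
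\]
If $\gamma=\sigma$, then in addition $\min_i\ip{u}{z_i}\le0$.
\end{theorem}

Like \citet{ks}, we build $Z$ as a telescoping chain of rank-one terms, of which each pass reveals one. Their chain is Gaussian. Ours splits the examples into blocks of geometrically decreasing size, which is what produces the factor $\ln n$. We balance the blocks against past queries by taking a vertex of a polytope, as in the rounding argument of \citet{bf}.

\section{Parameter Convergence Rate (Fixed Data Set)}\label{sec:fixed}
We now let constants depend on the data set, the initialization and the hyperparameters. There is no cache in this section, and $t$ counts ordinary gradient steps. Proofs are in Appendix~\ref{app:B}.

\subsection{The Complete Hinge}
For the unmodified iteration \eqref{eq:original}, neither assumption of \citet{lizama} is needed, and the directional rates can be squared.

\begin{theorem}\label{thm:original}
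Let $Z$ be linearly separable, and let $\alpha,\eta>0$ and $u_0$ be arbitrary. The iterates \eqref{eq:original} satisfy $u_t=\beta_t\bar u/\gamma+\bigO(1)$ and $\beta_t=\Theta(t)$. Hence
\[
\gap(u_t)=\bigO(1/t),\qquad 1-\ip{\hat u_t}{\bar u}=\bigO(1/t^2),\qquad\norm{\hat u_t-\bar u}=\bigO(1/t).
\]
If no nonempty subset of the examples sums to a multiple of $\bar u$, then $\limsup_t t\norm{\hat u_t-\bar u}>0$.
\end{theorem}
The proof reduces the claim to the perceptron cycling theorem of \citet{bl}. \citet{gelfand} used that theorem in a similar way to analyze herding.

\subsection{The Squared Complete Hinge}
Write $\theta=(u,\beta)$, $a_i=(z_i,-1)$ and $h_i(\theta)=(\beta-\ip{u}{z_i})_+$. Define
\[
\hcR_2(\theta)=\frac12\sum_{i=1}^nh_i(\theta)^2-\beta,\qquad G(\theta)=-\nabla\hcR_2(\theta),
\]
\[
\kappa(\theta)=\max\Big\{0,\ \sum_ih_i(\theta)\ip{G(\theta)}{a_i},\ -\min_i\ip{G(\theta)}{a_i}\Big\}.
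\]
Computing $\kappa$ takes one extra product with $Z$. When $\kappa$ is small, moving along $G$ barely changes the hinge values, so a long step is safe.

\begin{theorem}[Exponential Rate]\label{thm:exp}
Let $Z$ be linearly separable and let $\theta_0$ be arbitrary. Run $\theta_{t+1}=\theta_t+\eta_tG(\theta_t)$ with
\[
\eta_t=\begin{cases}1/\big(\kappa(\theta_t)+\ee^{-t}\big)&\text{if }t\in\{1,2,4,8,\dots\},\\ 1/(2n)&\text{otherwise.}\end{cases}
\]
Then there is $c>0$ such that $\gap(u_t)\le\norm{\hat u_t-\bar u}=\bigO(\ee^{-ct})$.
\end{theorem}
The risk $\hcR_2$ is unbounded below, so under short steps $G(\theta_t)$ tends to the shortest negative gradient \citep{pazy}. The $u$-part of this limit is a multiple of $\bar u$. We show that the convergence is geometric, and the long steps carry this accuracy over from the gradient to the iterate.

\section{Discussion}\label{sec:discussion}
A hinge loss with a trained threshold and no regularizer can maximize the margin in as few passes as any deterministic method, up to a constant factor. On a fixed data set, such a loss also gives exponential convergence with no condition on the support vectors. Three questions remain.

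\medskip\noindent
\textbf{Running Time.} Theorem~\ref{thm:main} is optimal in passes, and we do not claim that it is optimal in arithmetic. The first $t$ rounds contain $t^3$ cached steps. Each needs products with an $n\times t$ matrix and the solution of one monotone scalar equation for $\beta$, which we take to be exact. The linear algebra costs $\bigO(ndt+nt^4)$ in total, so the passes dominate only in high dimension. Momentum inside the subspace might reduce the second term. We have not optimized the constants.

\medskip\noindent
\textbf{Randomization.} Theorem~\ref{thm:lower} covers deterministic algorithms. \citet{wf} prove randomized lower bounds for matrix games. We do not know whether randomization can reduce the factor $\log^2n$.

\medskip\noindent
\textbf{Neural Networks.} All our results concern linear models. The experiments of \citet{lizama} suggest that a rising threshold also helps ReLU networks, and it would be interesting to know whether the long steps of Theorem~\ref{thm:exp} do too.

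\appendix
\section{Omitted proofs from Section \ref{sec:worst}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
The point of least norm in $\conv Z$ has the stated property. Let $v$ be any point with that property. It is nonzero because the data are separable. For a unit vector $u$ we have $\min_i\ip{u}{z_i}\le\ip{u}{v}\le\norm v$, with equality throughout exactly when $u=\hat v$. So $\gamma=\norm v$ and $\bar u=\hat v$. The inequality $\min_i\ip{\hat u}{z_i}\le\ip{\hat u}{\bar w}$ gives the lower bound on $\gap(u)$. The upper bound holds because $u\mapsto\min_i\ip{u}{z_i}$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Lemma~\ref{lem:hull} gives $\ip{g}{\bar w}\ge\gamma^2$. Also
$\ip{w}{\bar w}=\ip{w}{P_U\bar w}\le\frac12\norm w^2+\frac12(\gamma^2-\Delta_U^2)$. Subtract the second inequality from the first.
\end{proof}

The next two proofs use the following property of $\ell$.

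\begin{lemma}\label{lem:taylor}
For all $x\in\R$ and $|h|\le2$,
\[
\ell(x+h)\le\ell(x)+h\,\ell'(x)+\tfrac14\big(\ell'(x)+\tfrac1n\big)h^2 .
\]
\end{lemma}
\begin{proof}
Since $r\ge2$, the function $\ell$ is $C^2$. With $y=x_+/K$ we have $\ell'(x)=y^r$ and $\ell''(x)=y^{r-1}/12$. If $y\ge1/\ee$ then $y^{r-1}\le\ee y^r$. Otherwise $y^{r-1}\le\ee^{1-r}\le\ee/n$. Hence $0\le\ell''\le\frac14(\ell'+\frac1n)$, and so $\ln(\ell'+\frac1n)$ is $\frac14$-Lipschitz. On $[x-2,x+2]$ this gives
$\ell''\le\frac14\ee^{1/2}(\ell'(x)+\frac1n)\le\frac12(\ell'(x)+\frac1n)$. Taylor's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inside}]
Write $f=f_U$ and $m_i=\ip{u}{z_i}+\norm{P_Uz_i}^2$. Let $\beta$ and $p$ be as in Definition~\ref{def:loss}.

The tangent to $\ell$ at $K$ gives $\ell(x)\ge x-K$. As $\ell\ge0$, for each $j$ we obtain
\[
f(u)\ge(\beta-m_j-K)-\beta-1\ge-\ip{u}{z_j}-\Lambda .
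\]
From $\ell(x)\le x\ell'(x)$ and $\sum_ip_i=1$ we obtain
\[
f(u)\le\sum_ip_i(\beta-m_i)-\beta\le-\ip{u}{g_U(u)}=-\ip{u}{w}.
\]
This proves part 1.

The function $\hcR_U$ is jointly convex on $U\times\R$, and its gradient at $(u,\beta)$ is $(-w,0)$. Therefore
\begin{align}\label{eq:convex}
f(u')\ge f(u)-\ip{w}{u'-u}\qquad\text{for all }u'\in U .
\end{align}
Keeping $\beta$ fixed and applying Lemma~\ref{lem:taylor} with $h=-\ip{v}{z_i}$ gives
\begin{align}\label{eq:smooth}
f(u+v)\le f(u)-\ip{w}{v}+\tfrac12\norm v^2\qquad\text{for }v\in U,\ \norm v\le2 .
\end{align}
Take $v=w-w^+$, which has norm at most $2$. Inequality \eqref{eq:convex} at the base point $u^+$ reads $f(u+v)\ge f(u^+)-\ip{w^+}{v-\eta w}$. Combining this with \eqref{eq:smooth}, and then using $\eta\le1$,
\[
f(u^+)\le f(u)-\eta\ip{w^+}{w}-\tfrac12\norm{w-w^+}^2\le f(u)-\tfrac\eta2\big(\norm w^2+\norm{w^+}^2\big).
\]
By \eqref{eq:convex} we also have $f(u^+)\ge f(u)-\eta\norm w^2$. Hence $\norm{w^+}\le\norm w$.
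\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:new}]
Let $\beta$ and $p$ be the threshold and weights for $(U,u)$, and put $\xi_i=\ip{e}{z_i}$. Then $\norm{P_{U'}z_i}^2=\norm{P_Uz_i}^2+\xi_i^2$ and $\sum_ip_i\xi_i=\rho$. In going from $\hcR_U(u,\beta)$ to $\hcR_{U'}(u+se,\beta)$, the $i$th argument of $\ell$ changes by $-s\xi_i-\xi_i^2$. This is at most $2|\xi_i|\le2$ in absolute value. By Lemma~\ref{lem:taylor},
\[
f_{U'}(u+se)-f_U(u)\le\sum_ip_i(-s\xi_i-\xi_i^2)+\sum_i\Big(p_i+\frac1n\Big)\xi_i^2-\frac1n\sum_i\xi_i^2=-s\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The potential is $0$ at $t=0$. Let $t\ge1$ and $U=U_t$, and assume $\Phi_U(u_{t-1},\tau_{t-1})\le0$. Put
\[
B=\gamma^2+\Delta_U^2,\qquad M=\tfrac12\big(B-\norm{w_t}^2\big),\qquad A=\tau_t^2-\tau_{t-1}^2,\qquad x=\ip{e_t}{\bar w}.
\]

\textit{Steps inside $U$.} For one step $u^+=u+\eta w$ and any $\tau\ge0$, Lemma~\ref{lem:inside} gives
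\begin{align*}
\Phi_U(u^+,\tau+\eta)-\Phi_U(u,\tau)
&=(\tau+\eta)\big(f_U(u^+)-f_U(u)\big)+\eta\big(f_U(u)+\ip{u}{w}\big)+\tfrac{\eta^2}2\norm w^2+\tfrac{2\tau\eta+\eta^2}{2}B\\
&\le-\tfrac{\tau\eta}2\norm w^2-\tfrac{\tau\eta+\eta^2}2\norm{w^+}^2+\tfrac{2\tau\eta+\eta^2}2B\\
&\le\big((\tau+\eta)^2-\tau^2\big)\cdot\tfrac12\big(B-\norm{w^+}^2\big).
\end{align*}
Gradient norms do not increase during part 1 of the round, and the last one is $\norm{w_t}$. Summing over the $(\tau_t-\tau_{t-1})/\eta$ steps gives $\Phi_U(v_t,\tau_t)\le AM$.

\textit{The new direction.} Let $s=\min\{1,\tau_t\rho_t\}$. We have $\norm{u_t}^2=\norm{v_t}^2+s^2$ and $\Delta_{U_{t+1}}^2=\Delta_U^2-x^2$. By Lemma~\ref{lem:new}, or trivially if $\rho_t=0$,
\[
\Phi_{U_{t+1}}(u_t,\tau_t)\le AM-H,\qquad\text{where}\quad H=s\tau_t\rho_t-\tfrac12s^2+\tfrac12\tau_t^2x^2\ge0 .
\]
It remains to show $H\ge AM$, and we may assume $M>0$. Lemma~\ref{lem:residual} gives $\rho_tx\ge M$.

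\textit{Case $\tau_t\rho_t\le1$.} Here $H=\frac12\tau_t^2(\rho_t^2+x^2)\ge\tau_t^2\rho_tx\ge AM$.

\textit{Case $\tau_t\rho_t>1$.} Since $\rho_t\le1$ and $\tau_1<1$, we have $t\ge2$. By the AM--GM inequality,
\begin{align}\label{eq:H}
H\ge\frac{\tau_t\rho_t}4+\frac{\tau_t\rho_t}4+\frac{\tau_t^2x^2}2\ge3\Big(\frac{\tau_t^4M^2}{32}\Big)^{1/3}.
\end{align}
We next bound $M$. Since $u_{t-1}\in U$ and $g_t\in\conv Z$, we have $\min_i\ip{u_{t-1}}{z_i}\le\ip{u_{t-1}}{w_t}$. The induction hypothesis and part 1 of Lemma~\ref{lem:inside} then give
\[
0\ge-\tau_{t-1}\Lambda-\tau_{t-1}\ip{u_{t-1}}{w_t}+\tfrac12\norm{u_{t-1}}^2+\tfrac12\tau_{t-1}^2B\ge-\tau_{t-1}\Lambda+\tau_{t-1}^2M .
\]
So $M\le\Lambda/\tau_{t-1}$. For $t\ge2$ we have $\tau_t-\tau_{t-1}=\eta(3t(t-1)+1)\le\frac72\eta t(t-1)$, and hence $(\tau_t-\tau_{t-1})^3\le43\eta\tau_t\tau_{t-1}$. As $A\le2\tau_t(\tau_t-\tau_{t-1})$,
\[
A^3M\le344\,\eta\Lambda\,\tau_t^4=\tfrac{344}{500}\tau_t^4\le\tfrac{27}{32}\tau_t^4 .
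\]
Multiplying by $M^2$ and comparing with \eqref{eq:H} gives $(AM)^3\le H^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon_t=2\Lambda/\tau_t=1000\Lambda^2/t^3$. The condition on $t$ says that $\epsilon_t<\gamma^2$. By Lemma~\ref{lem:potential} and part 1 of Lemma~\ref{lem:inside},
\[
\tau_t\min_i\ip{u_t}{z_i}\ge\tfrac12\norm{u_t}^2+\tfrac12\tau_t^2(\gamma^2-\epsilon_t).
\]
The right side is positive, so $u_t$ is nonzero and separates the data. The right side is also at least $\tau_t\norm{u_t}\sqrt{\gamma^2-\epsilon_t}$. Therefore
\[
\min_i\ip{\hat u_t}{z_i}\ge\sqrt{\gamma^2-\epsilon_t}\ge\gamma-\epsilon_t/\gamma .
\]
The other two bounds follow from Lemma~\ref{lem:hull} and $\sqrt{2000}<45$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=2t$, $\delta=\ln n/(16t)\le1/16$ and $\gamma_0=\sqrt{\gamma^2-\sigma^2}$. Note that $\sigma^2=\delta^2/(4m)$. In this proof, $p_s\in\R^n$ and $v_s\in\R^d$ denote the queries of pass $s$. We construct orthonormal vectors $e_0,\dots,e_m\in\R^d$ and vectors $b_1,\dots,b_m\in[0,1]^n$, and set
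\begin{align}\label{eq:hard}
Z=\gamma_0\ones e_0^\top+\frac12\sum_{j=1}^mc_je_j^\top,\qquad c_j=b_j-(1-\delta)b_{j-1},\qquad b_0=0 .
\end{align}

\textit{Construction.} Let $a_j=\ones-\sum_{k<j}b_k$ and $I_j=\{i:a_j(i)=1\}$. For $j<m$, let $b_j$ be a vertex of the polytope
\[
\Big\{b\in\R^n:\ 0\le b\le a_j,\quad \sum_{i\in I_j}b(i)=\delta|I_j|,\quad \ip{p_s}{b}=\delta\ip{p_s}{a_j}\ \text{ for all }s\le\min\{j,t\}\Big\}.
\]
The polytope is nonempty because it contains $\delta a_j$. Let $b_m=\delta a_m$.

Fix $e_0$ in advance. When the algorithm submits $p_s$, choose $b_s$ as above, and choose $e_s$ orthogonal to $e_0,\dots,e_{s-1}$ and $v_1,\dots,v_{s-1}$. Answer both queries of pass $s$ using \eqref{eq:hard} with the sum restricted to $j\le s$. After the algorithm outputs $u$, choose the remaining $b_j$. Choose $e_{t+1},\dots,e_m$ orthogonal to $u$, to all $v_s$ and to the earlier $e_j$. This is possible since $d\ge3t+2$.

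\textit{The answers are correct.} Let $s\le t$ and $j>s$. Then $\ip{e_j}{v_s}=0$ by construction. Also
\[
\ip{p_s}{b_j}=\delta\ip{p_s}{a_{j-1}-b_{j-1}}=(1-\delta)\ip{p_s}{b_{j-1}},
\]
so $\ip{p_s}{c_j}=0$. Thus the terms omitted in pass $s$ contribute to neither $Z^\top p_s$ nor $Zv_s$.

\textit{The examples lie in the unit ball.} The $b_j$ are nonnegative and $\sum_jb_j\le\ones$. Hence $\sum_jc_j(i)^2\le\sum_j(b_j(i)^2+b_{j-1}(i)^2)\le2$, and $\norm{z_i}^2\le\gamma_0^2+\frac12\le1$.

\textit{The blocks are nonempty.} The polytope has at most $t+1$ equality constraints. So a vertex $b_j$ has at most $t+1$ coordinates with $0<b_j(i)<a_j(i)$. At most $\delta|I_j|$ indices of $I_j$ have $b_j(i)=1$, and therefore $|I_{j+1}|\ge(1-\delta)|I_j|-(t+1)$. We have $|I_1|=n$ and $(1-\delta)^m\ge\ee^{-2\delta m}=n^{-1/4}$. Thus for all $j\le m$,
\[
\delta|I_j|\ge\delta n^{3/4}-(t+1)>t+1 .
\]
The last step uses $\ln n\ge13$ and $n^{3/4}\ge t^{9/4}\ge3t^2$, which give $\delta n^{3/4}\ge39t/16>2(t+1)$. It follows that $I_m$ is nonempty, and that for each $j<m$ some index $i$ has $b_j(i)=1$.

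\textit{The max-margin separator.} Let $C$ be the matrix with columns $c_1,\dots,c_m$. Each of its rows sums to $\delta$, because $\sum_jc_j=b_m+\delta\sum_{j<m}b_j=\delta\ones$. For $j<m$, a row with $b_j(i)=1$ has entries $1$ and $-(1-\delta)$ in positions $j$ and $j+1$, and zeros elsewhere. A row with $i\in I_m$ has the single nonzero entry $\delta$, in position $m$.

Put $\pi_1=1$ and $\pi_j=1+(1-\delta)\pi_{j-1}$. Take one row of each of these $m$ kinds, with weights $\pi_1,\dots,\pi_{m-1},\pi_m/\delta$. Their weighted sum is $(1,\dots,1)$. So some convex combination of the rows of $C$ is a constant vector, and the row sums force its entries to be $\delta/m$. Hence
\[
v=\gamma_0e_0+\frac\delta{2m}\sum_{j=1}^me_j\in\conv Z,\qquad \ip{v}{z_i}=\gamma_0^2+\frac{\delta^2}{4m}=\norm v^2=\gamma^2\quad\text{for all }i .
\]
The data are therefore separable, and by Lemma~\ref{lem:hull} the max-margin is $\gamma$ and $\bar u=v/\gamma$.

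\textit{The error.} The output $u$ is orthogonal to $e_{t+1},\dots,e_{2t}$. So
\[
\norm{u-\bar u}^2\ge t\Big(\frac{\delta}{2m\gamma}\Big)^2=\frac{\sigma^2}{2\gamma^2}=\frac{\ln^2n}{4096\,\gamma^2t^3},
\]
and Lemma~\ref{lem:hull} gives the remaining inequalities. If $\gamma=\sigma$ and $i\in I_m$, then $z_i=\frac\delta2e_m$, and so $\ip{u}{z_i}=0$.
\end{proof}

\section{Omitted proofs from Section \ref{sec:fixed}}\label{app:B}
We use three published results.
\begin{itemize}
\item \textit{Perceptron cycling} \citep{bl}. Let $Y\subset\R^d$ be finite. If $v_{t+1}-v_t\in Y$ and $\ip{v_t}{v_{t+1}-v_t}\le0$ for all $t$, then the sequence $(v_t)$ is bounded.
\item \textit{Hoffman's bound} \citep{hoffman}. For a feasible finite system of linear equations and inequalities there is a constant $C$ such that the distance from any point to the solution set is at most $C$ times the largest constraint violation at that point.
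\item \textit{Smooth convexity} \citep[Theorem 2.1.5]{nesterov}. If $D$ is convex with $L$-Lipschitz gradient and $\theta'$ minimizes $D$, then $\ip{\nabla D(\theta)}{\theta-\theta'}\ge D(\theta)-D(\theta')+\norm{\nabla D(\theta)}^2/(2L)$.
\end{itemize}
We also use the elementary inequality $\norm{\hat x-\hat y}\le2\norm{x-y}/\norm y$ for nonzero $x,y$.

\begin{proof}[Proof of Theorem~\ref{thm:original}]
Let $v_t=u_t-\beta_t\bar u/\gamma$. The increment $v_{t+1}-v_t$ is a sum of terms $\eta z_i$ and possibly the term $-\alpha\bar u/\gamma$, so it lies in a finite set. If $\eta z_i$ occurs, then $\ip{u_t}{z_i}\le\beta_t$. Since $\beta_t\ge0$ and $\ip{\bar u}{z_i}\ge\gamma$, this gives $\ip{v_t}{z_i}\le0$. If $-\alpha\bar u/\gamma$ occurs, then $\ip{u_t}{\bar w}\ge\min_i\ip{u_t}{z_i}\ge\beta_t$, which gives $\ip{v_t}{\bar u}\ge0$. So $\ip{v_t}{v_{t+1}-v_t}\le0$, and $(v_t)$ is bounded by the cycling theorem.

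At least one of the two updates occurs at each step. So $\beta_t+\ip{u_t}{\bar u}$ grows by at least $\min\{\alpha,\eta\gamma\}$ per step. Since $\ip{u_t}{\bar u}=\beta_t/\gamma+\bigO(1)$ and $\beta_t\le\alpha t$, we get $\beta_t=\Theta(t)$. Then $\norm{\hat u_t-\bar u}\le2\gamma\norm{v_t}/\beta_t=\bigO(1/t)$, and Lemma~\ref{lem:hull} gives the other two rates.

Now suppose no nonempty subset sum is a multiple of $\bar u$. Every update of $u_t$ then moves its component orthogonal to $\bar u$ by at least some fixed $c>0$. There are infinitely many updates, so this component has norm at least $c/2$ infinitely often. The last claim follows from $\norm{u_t}=\bigO(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Below, $c$ and $C$ are positive constants that depend only on $Z$ and $\theta_0$ and may change from line to line. With $b=(0,1)\in\R^d\times\R$ we have $h_i(\theta)=(-\ip{\theta}{a_i})_+$ and $G=b+\sum_ih_ia_i$.

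\textit{The limiting gradient.} Let $q=(\bar w,\gamma^2)/(1+\gamma^2)$. By Lemma~\ref{lem:hull}, $\ip{q}{a_i}\ge0$ for all $i$, and $q-b=(\bar w,-1)/(1+\gamma^2)$ equals $\sum_i\lambda_ia_i$ for some $\lambda\ge0$. Choose such a $\lambda$ of least norm, and let $F=\{i:\lambda_i>0\}$. Since $\ip{q}{q-b}=0$, we have $\ip{q}{a_i}=0$ for $i\in F$. The KKT conditions for the least-norm problem provide a multiplier $\theta^*$ with $\lambda_i=(-\ip{\theta^*}{a_i})_+$ for all $i$. So the polyhedron
\[
\mathcal M=\{\theta:h(\theta)=\lambda\}=\{\theta:\ \ip{\theta}{a_i}=-\lambda_i\text{ for }i\in F,\ \ \ip{\theta}{a_i}\ge0\text{ for }i\notin F\}
\]
is nonempty. Its recession cone
\[
\mathcal K=\{\theta:\ \ip{\theta}{a_i}=0\text{ for }i\in F,\ \ \ip{\theta}{a_i}\ge0\text{ for }i\notin F\}
\]
contains $q$. Put $\omega(\theta)=\dist(\theta,\mathcal M)$ and
\[
D(\theta)=\hcR_2(\theta)+\ip{q}{\theta}+\tfrac12\norm\lambda^2=\tfrac12\norm{h(\theta)-\lambda}^2+\sum_i\lambda_i\ip{\theta}{a_i}_+ .
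\]
The function $D$ is convex and nonnegative, and it vanishes on $\mathcal M$. Its gradient $q-G$ is $2n$-Lipschitz. In particular,
\begin{align}\label{eq:lip}
\norm{G-q}\le2n\,\omega,\qquad |h_i-\lambda_i|\le\sqrt2\,\omega .
\end{align}
The $i$th constraint of $\mathcal M$ is violated by at most $|h_i-\lambda_i|+\ip{\theta}{a_i}_+$ if $i\in F$, and by $|h_i-\lambda_i|$ otherwise. Hoffman's bound gives $\omega\le C(\sqrt D+D)$, and so $D\ge c\min\{\omega^2,\omega\}$.

\textit{Short steps.} Let $\eta=1/(2n)$, and let $\theta'$ be the point of $\mathcal M$ nearest to $\theta$. Since $\theta'+\eta q\in\mathcal M$, smooth convexity gives
\[
\omega(\theta+\eta G)^2\le\norm{\theta-\theta'-\eta\nabla D(\theta)}^2\le\omega(\theta)^2-2\eta D(\theta).
\]
Hence
\begin{align}\label{eq:short}
\omega(\theta+\eta G)\le\omega(\theta)-c\min\{\omega(\theta),1\}.
\end{align}

\textit{Long steps.} We have $G-q=\sum_i(h_i-\lambda_i)a_i$, and so $\ip{q}{G-q}=\sum_ih_i\ip{q}{a_i}\ge0$. Therefore $\norm{G-q}^2\le\ip{G}{G-q}$, which rearranges to
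\[
\norm{G-q}^2+\sum_{i\in F}\lambda_i\ip{G}{a_i}\le\sum_ih_i\ip{G}{a_i}\le\kappa .
\]
Also $\ip{G}{a_i}\ge-\kappa$ for every $i$. It follows that $\norm{G-q}^2\le C\kappa$, and that $|\ip{G}{a_i}|\le C\kappa$ for $i\in F$. Hoffman's bound for $\mathcal K$ now gives $\dist(G,\mathcal K)\le C\kappa$. At a long step $\eta_t\kappa(\theta_t)\le1$. Since $\mathcal K$ is a cone and $\mathcal M+\mathcal K\subseteq\mathcal M$, we conclude that
\begin{align}\label{eq:long}
\omega(\theta_{t+1})\le\omega(\theta_t)+C,\qquad \eta_t\norm{G(\theta_t)-q}\le C\sqrt{\eta_t}.
\end{align}

\textit{The long steps grow exponentially.} The long step at time $2^j$ is followed by $2^j-1$ short steps. By \eqref{eq:short} and \eqref{eq:long},
\[
\omega(\theta_{2^{j+1}})\le\max\big\{1,\ \omega(\theta_{2^j})+C-c(2^j-1)\big\}.
\]
So $\omega(\theta_{2^j})$ is bounded, and hence so is $\omega(\theta_t)$ over all $t$. Then \eqref{eq:short} shows that every short step shrinks $\omega$ by a fixed factor, which gives $\omega(\theta_{2^j})\le C\ee^{-c2^j}$. Next,
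\[
-\ip{G}{a_i}\le\ip{q-G}{a_i},\qquad \sum_ih_i\ip{G}{a_i}=\sum_i(h_i-\lambda_i)\ip{q}{a_i}+\sum_ih_i\ip{G-q}{a_i}.
\]
With \eqref{eq:lip} and the boundedness of $\omega(\theta_t)$, these give $\kappa(\theta_t)\le C\omega(\theta_t)$. Thus $\eta_{2^j}\ge c\,\ee^{c2^j}$. For $t\ge2$ the interval $[t/2,t)$ contains a power of two, so $T_t=\sum_{s<t}\eta_s\ge c\,\ee^{ct}$.

\textit{Conclusion.} We have $\theta_t-T_tq=\theta_0+\sum_{s<t}\eta_s(G(\theta_s)-q)$. Bound the short steps by \eqref{eq:lip}, and the long steps by \eqref{eq:long} and Cauchy--Schwarz. This gives $\norm{\theta_t-T_tq}\le Ct+C\sqrt{tT_t}$, and so $\norm{\theta_t/T_t-q}\le C\ee^{-ct}$. The $u$-part of $q$ is a positive multiple of $\bar u$. Hence $\norm{\hat u_t-\bar u}=\bigO(\ee^{-ct})$, and Lemma~\ref{lem:hull} bounds the margin gap.
\end{proof}

\end{document}
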